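# A Newton–Krylov Projection Method with Optimal Deterministic Jacobian Reuse for Quasar-Monotone Equations with Lipschitz Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** Xue [20] proposed an inexact Newton-type projection method for quasar-monotone equations and stated an iteration bound of $O(\epsilon^{-2})$. When the Jacobian is Lipschitz continuous, known second-order methods need $O(\epsilon^{-1})$ iterations, each with a new Jacobian. We determine what is possible with any smaller number of Jacobians. Let the Jacobian be $L$-Lipschitz, let a solution lie within distance $R$ of the initial point, and put $\Lambda=LR^2/\epsilon\ge1$. For every $m\ge1$, a Newton–Krylov projection method reaches residual $\epsilon$ with at most $m$ Jacobians and $O(\Lambda+\Lambda^{3/2}/\sqrt m)$ function values. For large $\Lambda$, we prove a matching lower bound for all deterministic methods in high dimension. It holds already for quadratic mappings, so higher-order smoothness cannot improve the trade-off. The upper bound extends to Hölder continuous Jacobians. With an adaptive radius, the method also terminates for every continuous quasar-monotone mapping, and it needs $O(\epsilon^{-2})$ function values if the mapping is locally Lipschitz.

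**Keywords** Quasar-monotone nonlinear equations, Newton-type projection method, Jacobian reuse, Iteration complexity, Lower bound

## 1 Introduction

We study the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and has a nonempty zero set $\Omega$. Throughout, $F$ is quasar-monotone:
$$\langle F(x),x-x^*\rangle\ge0\qquad\forall x\in\mathbb R^n,\ x^*\in\Omega.\tag{1.2}$$
Monotone and pseudo-monotone mappings have this property. When (1.2) is required for just one $x^*$, it is called the Minty condition. A point $z$ with $\|F(z)\|\le\epsilon$ is an $\epsilon$-approximate solution. We write $J$ for the Jacobian of $F$ where it exists, and $B(x,t)$ for a closed ball. Norms are Euclidean or spectral.

Solodov and Svaiter [16] globalized Newton's method for monotone equations by following a regularized Newton step with a projection onto a separating hyperplane. Yin et al. [21] obtained the bound $O(\epsilon^{-4})$ for an inertial method of this kind. Xue [20, Theorem 3.4] stated the bound $O(\epsilon^{-2})$ for locally Lipschitz quasar-monotone mappings; see also Remark 3.1 below.

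Further results are available for variational inequalities under the Minty condition. The extragradient method has complexity $O(\epsilon^{-2})$ for Lipschitz mappings [9]. For Lipschitz Jacobians, Lin and Jordan [12] obtained $O(\epsilon^{-1})$ with one Jacobian per iteration, and the same order is reported in [18] for equations under a weak Minty condition. If the Jacobians have error $\delta$, the bound of Agafonov et al. [1] is $O(\epsilon^{-1}+\delta^2\epsilon^{-2})$. The ellipsoid method of [2] depends only polylogarithmically on $1/\epsilon$, but polynomially on $n$. Our concern is with bounds that do not depend on $n$.

A Jacobian usually costs much more than a function value, and reusing it is an old idea [15]. The complexity of such reuse has been studied for minimization [10, 19, 22] and for monotone problems [7]. To our knowledge, the optimal trade-off has not been determined under (1.2). Lin and Jordan [12] also ask about lower bounds under the Minty condition, and about low-order methods for smoother problems. For monotone equations, a Lipschitz second derivative does speed up methods that use only values and Jacobians [3].

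We address these questions with a Newton–Krylov projection (NKP) method. Fix $x^*\in\Omega$ and $R>0$ with $\|x_0-x^*\|\le R$. The results are as follows.

(i) The method terminates for every continuous $F$ satisfying (1.2). It uses $O(\epsilon^{-2})$ function values if $F$ is locally Lipschitz (Theorem 3.1).

(ii) Suppose $J$ is $\alpha$-Hölder with constant $L$ on $B(x_0,2\cdot10^5R)$, and $\Lambda=(LR^{1+\alpha}/\epsilon)^{2/(1+\alpha)}\ge1$. Given $L$, $R$, $\alpha$ and $m\ge1$, the method needs at most $m$ Jacobians and
$$O\big(\Lambda+\Lambda^{1+\alpha/2}m^{-\alpha/2}\big)$$
function values (Theorem 3.2).

(iii) For $\alpha=1$ and $\Lambda\ge1200$, this is optimal for every $m\geq 1$ among deterministic methods with dimension-free guarantees, even on quadratic mappings (Theorem 4.1). If a Jacobian costs $\chi\in[1,\Lambda^{3/2}]$ function values, the optimal cost in this setting is $\Theta(\chi^{1/3}\Lambda)$. Using one Jacobian in each of $O(\Lambda)$ iterations gives only $O(\chi\Lambda)$.

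Section 2 describes the method, and Section 3 proves the upper bounds. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Algorithm

We first describe a search procedure that takes the place of the line search, and then the NKP method. Call $z$ an *$r$-cut at $y$* if
$$\langle F(z),y-z\rangle\ge r\|F(z)\|.\tag{2.1}$$
If also $F(z)\ne0$, the half-space $\{x:\langle F(z),x-z\rangle\le0\}$ contains $\Omega$ and has distance at least $r$ from $y$. All our cuts come from the following observation.

**Lemma 2.1** If $\mu>0$, $\tau\in(0,1]$ and $\|f+\mu d\|\le(1-\tau)\mu\|d\|$, then $-\langle f,d\rangle\ge\sqrt\tau\,\|f\|\|d\|$.

**Proof.** Squaring and using $(1-\tau)^2\le1-\tau$ gives
$$-2\mu\langle f,d\rangle\ge\|f\|^2+\tau\mu^2\|d\|^2\ge2\sqrt\tau\mu\|f\|\|d\|.\qquad\square$$

The parameters are $\epsilon>0$, $\alpha\in(0,1]$ and an integer $\theta\ge1$, which controls how long a matrix is reused. Let $\ell$ be the least of $1,2,4,\dots$ with $\ell\ge\theta^\alpha$.

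---

**Algorithm 1** Search$(y,r,M)$, for $y\in\mathbb R^n$, $r>0$, $M\in\mathbb R^{n\times n}$

**Step 1.** If $\|F(y)\|\le\epsilon$, return $y$. If $y-2rF(y)/\|F(y)\|$ is an $r$-cut at $y$, return it.

**Step 2.** Put $\kappa=\ell\epsilon/(15r)$. Let $\bar\lambda$ be the first of $\kappa,2\kappa,4\kappa,\dots$ that exceeds $2\|M\|+\|F(y)\|/r$. If, for some $\lambda\in\{\kappa,2\kappa,4\kappa,\dots,\bar\lambda\}$, there is $d$ with
$$\|d\|=2r,\qquad\|F(y)+(M+\lambda I)d\|\le\lambda r,\tag{2.2}$$
return $y+d$.

**Step 3.** Set $\xi=0$ and $\nu=\ell$. Define the mappings
$$w(x)=x-(M+\kappa I)^{-1}F(x),\qquad g(\zeta)=\frac3\epsilon F\big(w(y+r\zeta)\big).$$

**Step 4.** Put $b=-g(\xi)-\nu\xi$, $q=1100\ell/\nu$ and $h=q^{-1/(2\alpha)}$. Run $q$ steps of the Arnoldi process from $v_1=b/\|b\|$, using the products
$$Av_j:=\big(g(\xi+hv_j)-g(\xi)\big)/h.$$
Stop early at a breakdown, that is, if $Av_j\in\operatorname{span}\{v_1,\dots,v_j\}$. Let $V$ be the span of the orthonormal vectors to which $A$ was applied, and extend $A$ linearly to $V$. If $b=0$, take $V=\{0\}$ instead.

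**Step 5.** If there are an integer $i\ge0$ with $2^{i/3}<24\ell$ and a unit vector $v\in V$ such that
$$\|(A+2^i\nu I)v\|<\big(2^i-2^{i/3}/24\big)\nu,\tag{2.3}$$
return $w\big(y+r(\xi+480\cdot2^{i/3}v)\big)$.

**Step 6.** Let $s$ minimize $\|b-(A+\nu I)s\|$ over $V$, and replace $\xi$ by $\xi+s$. If $\|\xi\|\ge2$ or $\nu=1$, return $w(y+r\xi)$. Otherwise halve $\nu$ and go to Step 4.

---

The search is well defined with no smoothness assumption on $F$ and no condition on $M$.

**Lemma 2.2** If Step 3 is reached, then $M+\kappa I$ is invertible and
$$\|(M+\kappa I)^{-1}\|\le2/\kappa,\qquad\|w(y)-y\|<2r.\tag{2.4}$$
Algorithm 1 uses at most $10^4\theta^\alpha$ function values, including the value at the returned point.

**Proof.** Write $d(\lambda)=-(M+\lambda I)^{-1}F(y)$. We show by downward induction over the values tested in Step 2 that
$$\sigma_{\min}(M+\lambda I)>\lambda/2,\qquad\|d(\lambda)\|<2r.$$
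Both inequalities hold at $\bar\lambda$ by its definition. Suppose they hold at a tested $\lambda>\kappa$. Then $d(\cdot)$ is defined and continuous on $[\lambda/2,\lambda]$. If $\|d(\lambda')\|=2r$ at some point of this interval, then
$$\|F(y)+(M+\lambda I)d(\lambda')\|=2r(\lambda-\lambda')\le\lambda r,$$
and Step 2 would have returned. Hence $\|d(\lambda/2)\|<2r$.

Let $v$ be a unit vector, with its sign chosen so that $\langle v,d(\lambda/2)\rangle\ge0$. There is $t\in(0,2r]$ with $\|d(\lambda/2)+tv\|=2r$. Since (2.2) fails at $\lambda/2$, we have $t\|(M+\frac\lambda2I)v\|>\lambda r/2$. Thus $\sigma_{\min}(M+\frac\lambda2I)>\lambda/4$, which completes the induction.

There are at most $\ell$ passes through Step 4, and their values of $q$ sum to at most $2200\ell$. A value of $g$ costs two values of $F$. The total is at most $4402\ell+4\le10^4\theta^\alpha$. $\square$

---

**Algorithm 2** The NKP method

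**Step 0.** Choose $x_0\in\mathbb R^n$ and $r_0>0$. Set $k=0$.

**Step 1.** Choose a matrix $M_k$. Set $y_0=x_k$ and $j=0$.

**Step 2.** Compute $z_j=\text{Search}(y_j,r_k,M_k)$. If $\|F(z_j)\|\le\epsilon$, output $z_j$ and terminate. If $z_j$ is not an $r_k$-cut at $y_j$, the iteration is *unsuccessful*: set $x_{k+1}=x_k$ and $r_{k+1}=r_k/2$, and go to Step 5.

**Step 3.** Let $y_{j+1}$ be the projection of $x_k$ onto
$$C_j=\{x:\langle F(z_j),x-z_j\rangle\le0,\ \ \langle x_k-y_j,x-y_j\rangle\le0\}.$$

**Step 4.** If $\|y_{j+1}-x_k\|<\theta r_k$, increase $j$ by one and go to Step 2. Otherwise the iteration is *successful*: set $x_{k+1}=y_{j+1}$ and $r_{k+1}=2r_k$.

**Step 5.** Increase $k$ by one and go to Step 1.

---

**Remark 2.1** (i) An *iteration* means one value of $k$, so each iteration uses one matrix. The *fixed-radius variant* keeps $r_k\equiv r_0$.

(ii) Test (2.2) is a least-squares problem on a sphere. Test (2.3) is a singular value computation for the Arnoldi Hessenberg matrix. Step 6 of Algorithm 1 is GMRES [14] with finite differences, as in [4]. We assume exact arithmetic.

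(iii) The projection onto two half-spaces is due to Haugazeau [11]. Step 5 of Algorithm 1 follows a principle used for nonconvex minimization in [5]: if a fast inner method is obstructed, the obstruction itself should yield progress.

## 3 Convergence Result

We first bound the number of iterations in terms of any radius at which the search succeeds. We then show that smoothness of $J$ makes this radius large, even when $M_k$ is out of date.

### 3.1. Global Convergence

**Lemma 3.1** Each iteration calls Algorithm 1 at most $\theta^2$ times. At each call, $\|y_j-x_k\|<\theta r_k$ and $\|y_j-x^*\|\le R$. A successful iteration satisfies
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\theta^2r_k^2.\tag{3.1}$$

**Proof.** We have $x^*\in C_j$ by induction on $j$. The first inequality in $C_j$ is (1.2). The second is trivial for $j=0$, and for $j\ge1$ it holds because $y_j$ is the projection of $x_k$ onto $C_{j-1}\ni x^*$. The projections therefore exist, and every $y_j$ satisfies
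$$\|y_j-x^*\|^2\le\|x_k-x^*\|^2-\|y_j-x_k\|^2.$$
This gives (3.1) and $\|y_j-x^*\|\le R$.

By (2.1), $\|y_{j+1}-y_j\|\ge r_k$. The second inequality in $C_j$ then yields
$$\|y_{j+1}-x_k\|^2\ge\|y_j-x_k\|^2+r_k^2.$$
The remaining claims follow from the test in Step 4. $\square$

Call $\bar r>0$ *safe* if no iteration with $r_k\le\bar r$ is unsuccessful.

**Lemma 3.2** If $\bar r$ is safe, the NKP method terminates within
$$\frac{8R^2}{\theta^2\bar r^2}+3\big|\log_2(r_0/\bar r)\big|+2$$
iterations. The fixed-radius variant with $r_0=\bar r$ terminates within $1+\lfloor R^2/(\theta\bar r)^2\rfloor$ iterations.

**Proof.** The second claim is immediate from (3.1). For the first, put $\varrho=|\log_2(r_0/\bar r)|$. Once the radius exceeds $\bar r/2$, it stays above $\bar r/2$. Until then it doubles, so at most $\varrho$ iterations have $r_k\le\bar r/2$.

Suppose $s$ successful and $f$ unsuccessful iterations have been completed. By (3.1), $s\le\varrho+4R^2/(\theta\bar r)^2$. Since $2^{s-f}r_0\ge\min\{r_0,\bar r/2\}$, we also have $f\le s+\varrho+1$. Adding the terminating iteration proves the bound. $\square$

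**Theorem 3.1** Let $F$ be continuous and satisfy (1.2), and let the matrices $M_k$ be arbitrary. Then the NKP method terminates with an $\epsilon$-approximate solution. If $F$ is locally Lipschitz and $\theta,r_0$ are fixed, it uses $O(\epsilon^{-2})$ iterations and function values.

**Proof.** By uniform continuity on $B(x^*,3R)$, there is $\bar r\in(0,R]$ such that $\|F(z)-F(y)\|\le\epsilon/2$ whenever $y\in B(x^*,R)$ and $\|z-y\|\le2\bar r$.

Let $r\le\bar r$ and $\|F(y)\|>\epsilon$, and let $z$ be the trial point in Step 1 of Algorithm 1. Apply Lemma 2.1 with $f=F(z)$, $d=z-y$, $\mu=\|F(y)\|/(2r)$ and $\tau=1/2$. It shows that $z$ is an $r$-cut at $y$, so $\bar r$ is safe.

If $F$ is $L_0$-Lipschitz on $B(x^*,3R)$, we may take $\bar r=\min\{R,\epsilon/(4L_0)\}$. Lemmas 2.2, 3.1 and 3.2 give the conclusions. $\square$

**Remark 3.1** In [20, Lemma 3.3], the step-size bound $Q_6$ is proportional to $\epsilon^\lambda$, where $\lambda>0$ is the regularization exponent, and $Q_7=Q_5/Q_6^4$. As written, the estimate $\lceil Q_3^2Q_7/\epsilon^2\rceil$ in [20, Theorem 3.4] therefore has order $\epsilon^{-2-4\lambda}$. Theorem 3.1 gives the order $\epsilon^{-2}$ under the same assumptions on $F$. This order is already known for the extragradient method [9]. The improvements come next.

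### 3.2. Iteration-Complexity Analysis

**Assumption 3.1** The mapping $F$ is differentiable on $B(x_0,2\cdot10^5R)$, and $\|J(x)-J(x')\|\le L\|x-x'\|^\alpha$ on this ball. Moreover, $0<\epsilon\le LR^{1+\alpha}$.

Define
$$\Lambda=\Big(\frac{LR^{1+\alpha}}\epsilon\Big)^{2/(1+\alpha)},\qquad\hat r=\Big(\frac{10^{-7}\epsilon}L\Big)^{1/(1+\alpha)}.$$
Then $1\le\Lambda\le R^2/\hat r^2\le10^{14}\Lambda$. We will show that $\hat r$ is safe whenever
$$\theta\hat r\le2R,\qquad\|M_k-J(x_k)\|\le\frac{\theta^\alpha\epsilon}{120\,\hat r}\quad\text{for all }k.\tag{3.2}$$

The main tool is a GMRES estimate. It requires no monotonicity and uses only the singular values tested in (2.3). Singular values of shifted rectangular Arnoldi matrices were used to estimate pseudospectra in [17]. Inequality (3.4) below is a finite-dimensional curvature inequality of the type familiar from Cowen–Douglas theory [8].

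**Lemma 3.3** Let $H\in\mathbb R^{(q+1)\times q}$ be upper Hessenberg with nonzero subdiagonal entries. Let $\tilde I$ be the $q\times q$ identity with a zero row appended. Suppose $0<\nu\le\ell$, $\|H\|\le\ell$ and
$$\sigma_{\min}(H+2^i\nu\tilde I)\ge\big(2^i-2^{i/3}/24\big)\nu\qquad(i=0,1,2,\dots).\tag{3.3}$$
Then $\min_s\|e_1-(H+\nu\tilde I)s\|\le2^{128-q\nu/(8\ell)}$.

**Proof.** By scaling, assume $\nu=1\le\ell$. We argue in three parts.

(i) *A function that measures the residual.* For $z\in\mathbb C$, the equations
$$(H+z\tilde I)^\top\pi(z)=0,\qquad\pi_1(z)=1$$
recursively determine a polynomial vector $\pi(z)\in\mathbb C^{q+1}$. It spans the kernel of $(H+z\tilde I)^\top$. Put $u(z)=\log\|\pi(z)\|\ge0$. The range of $H+\tilde I$ is the orthogonal complement of $\pi(1)$, so the minimum in the lemma equals $e^{-u(1)}$.

The first $j$ equations give $|z|\,\|(\pi_1,\dots,\pi_j)\|\le\ell\,\|(\pi_1,\dots,\pi_{j+1})\|$. Hence $u(z)\ge q\log2$ when $|z|=2\ell$.

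Let $\pi'_\perp$ be the component of $\pi'$ orthogonal to $\pi$ in $\mathbb C^{q+1}$. Differentiating the defining equation gives $(H+z\tilde I)^\top\pi'_\perp=-\tilde I^\top\pi$. The Laplacian of $u$ therefore satisfies
$$\Delta u=\frac{2\|\pi'_\perp\|^2}{\|\pi\|^2}\le\frac2{\sigma_{\min}(H+z\tilde I)^2}.\tag{3.4}$$

(ii) *A singular value bound.* On the right half-plane, let $\beta(z)=\operatorname{Re}(z-\sqrt z/2)$, with the principal root. This function is harmonic. Put
$$D=\{z:\operatorname{Re}z>0,\ |z|<2\ell,\ \beta(z)>1/4\}.$$
Since $\beta(1)=1/2$, we have $1\in D$.

Let $z\in D$ and $a=\operatorname{Re}z$. Then $a\ge\beta(z)>1/4$ and $a>\frac12\operatorname{Re}\sqrt z\ge\sqrt{|z|/8}$. Thus $64a^3>1$ and $|z|^2<64a^4$. Choose $\mu=2^i\in[64a^3,128a^3)$. Then
$$|\mu-z|^2=\mu^2-2\mu a+|z|^2\le\mu^2-\mu a,$$
so $|\mu-z|\le\mu-a/2$. Together with (3.3) and $\mu^{1/3}<6a$, this gives
$$\sigma_{\min}(H+z\tilde I)\ge a/2-\mu^{1/3}/24\ge a/4\ge\beta(z)/4.$$
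By (3.4), $\Delta u\le32/\beta^2$ on $D$.

(iii) *The minimum principle.* On $D$ we have $|\nabla\beta|=|1-1/(4\sqrt z)|\ge1/2$. Hence $\Delta\log\beta=-|\nabla\beta|^2/\beta^2\le-1/(4\beta^2)$. It follows that
$$U=u+128\log(4\beta)-\frac{q\log2}{2\ell}\Big(\beta-\frac14\Big)$$
is superharmonic on $D$ and continuous on its closure.

At a boundary point with $\beta=1/4$, we have $U=u\ge0$. At any other boundary point, $|z|=2\ell$, so $u\ge q\log2$ and $1/4\le\beta\le2\ell$. Again $U\ge0$. The minimum principle gives $U(1)\ge0$, that is, $u(1)\ge(q/(8\ell)-128)\log2$. $\square$

The next lemma shows that the Newton map $w$ acts as a preconditioner: the bound on $g'$ depends only on $\ell$, however large $J$ is. Put $\eta=10^{-5}$ and $X=B(0,23042\,\theta)$.

**Lemma 3.4** Suppose Assumption 3.1 and (3.2) hold. Consider a call of Algorithm 1 in iteration $k$, with $r=r_k\le\hat r$ and $M=M_k$. Then
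$$\|J(x)-M\|\le\kappa/4\qquad\forall x\in\mathcal B:=B(x_k,6\cdot10^4\theta r).\tag{3.5}$$
If Step 3 is reached, the following hold for all $\xi,\xi'\in X$.

(i) $\|g(0)\|\le\ell/2$, $\|g'(\xi)\|\le7\ell/8$ and $\|g'(\xi)-g'(\xi')\|\le\eta\|\xi-\xi'\|^\alpha$.

(ii) If $-\langle g(\xi),\xi\rangle\ge\|g(\xi)\|$, then $w(y+r\xi)$ is an $r$-cut at $y$.

**Proof.** Since $\|x_k-x_0\|\le2R$ and $\theta r\le2R$, the ball $\mathcal B$ lies in the ball of Assumption 3.1. On $\mathcal B$,
$$\|J(x)-J(x_k)\|\le6\cdot10^4\theta^\alpha Lr^\alpha\le0.006\,\ell\epsilon/r\le\kappa/8.$$
By (3.2), $\|M-J(x_k)\|\le\kappa/8$ as well. This proves (3.5).

Put $E(x)=J(x)-M$. Then
$$w'(x)=(M+\kappa I)^{-1}(\kappa I-E(x)).$$
By (2.4), $\|w'\|\le5/2$ on $\mathcal B$, and $w'$ is $\alpha$-Hölder there with constant $2L/\kappa$. The ball $y+rX$ lies in $\mathcal B$. So does its image under $w$, because
$$\|w(x)-x_k\|\le\theta r+2r+\tfrac52\cdot23042\,\theta r<6\cdot10^4\theta r\qquad(x\in y+rX).$$

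Let $G=F\circ w$ on $y+rX$. The identity $F(x)+M(w(x)-x)=\kappa(x-w(x))$ and (3.5) give
$$\|G(x)-\kappa(x-w(x))\|\le\tfrac\kappa4\|x-w(x)\|.\tag{3.6}$$
In particular, $\|G(y)\|\le5\kappa r/2$. The chain rule gives
$$G'(x)=\big(\kappa I-E(x)\big)-\big(\kappa I-E(w(x))\big)w'(x).$$
Therefore $\|G'\|\le35\kappa/8$, and $G'$ is $\alpha$-Hölder with constant at most $(1+\frac{25}4+\frac52)L\le10L$. Statement (i) follows from $g(\xi)=3G(y+r\xi)/\epsilon$ and $30Lr^{1+\alpha}/\epsilon\le\eta$.

For (ii), let $x=y+r\xi$. By (3.6), $\langle G(x),x-w(x)\rangle\ge0$. Hence
$$\langle G(x),y-w(x)\rangle\ge-r\langle G(x),\xi\rangle\ge r\|G(x)\|.\qquad\square$$

**Lemma 3.5** Under Assumption 3.1 and (3.2), the radius $\hat r$ is safe.

**Proof.** Consider a call with $r\le\hat r$. We must show that it returns an $r$-cut at $y$ or an $\epsilon$-approximate solution. This is clear for Step 1. If Step 2 returns $y+d$, then (2.2) and (3.5) give $\|F(y+d)+\lambda d\|\le\frac34\lambda\|d\|$. Lemma 2.1 with $\tau=1/4$ shows that $y+d$ is an $r$-cut.

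For the remaining steps, we show that each entry to Step 4 satisfies
$$\|\xi\|<2,\qquad\|g(\xi)\|\le5\nu.\tag{3.7}$$
This holds at the first entry by Lemma 3.4(i). Assume it at the current entry, and recall that $\nu\ge1$.

Each difference quotient satisfies $\|Av_j-g'(\xi)v_j\|\le\eta h^\alpha=\eta/\sqrt q$. Since $\dim V\le q$, the restriction of $A-g'(\xi)$ to $V$ has norm at most $\eta$. Consequently $\|A\|\le\ell$, and
$$\|g(\xi+s)-g(\xi)-As\|\le\eta\big(\|s\|+\|s\|^{1+\alpha}\big)\qquad(s\in V,\ \xi+s\in X).\tag{3.8}$$
We distinguish two cases.

(i) *Step 5 returns.* Put $c=2^{i/3}$, $\mu=c^3\nu$, $\phi=c\nu/24$, $t=480c$ and $\xi'=\xi+tv$. Since $t<11520\ell<23040\theta$, we have $\xi'\in X$. Also $t\phi/4=5c^2\nu$, which is at least $\|g(\xi)\|$ and at least $2\eta t^2$. By (2.3) and (3.8),
$$\|g(\xi')+\mu tv\|\le\|g(\xi)\|+t(\mu-\phi)+2\eta t^2\le t(\mu-\phi/2).$$
Lemma 2.1 with $\tau=\phi/(2\mu)=1/(48c^2)$ yields
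$$-\langle g(\xi'),tv\rangle\ge\frac{480}{\sqrt{48}}\|g(\xi')\|\ge3\|g(\xi')\|.$$
Since $\|\xi\|<2$, we obtain $-\langle g(\xi'),\xi'\rangle\ge\|g(\xi')\|$. By Lemma 3.4(ii), the returned point is an $r$-cut.

(ii) *Step 6 is reached.* By (3.7), $\|b\|\le7\nu$. Failure of (2.3) at $i=0$ means that $\|(A+\nu I)v\|\ge\frac{23}{24}\nu\|v\|$ on $V$. Since $(A+\nu I)s$ is an orthogonal projection of $b$, it follows that $\|s\|<8$. We claim that
$$\|b-(A+\nu I)s\|\le\nu/4.\tag{3.9}$$

If $b=0$ or the Arnoldi process broke down, then $A+\nu I$ is a bijection of $V$ and the residual is zero. Otherwise, the Arnoldi matrix $H$ satisfies (3.3). For the tested indices this is the failure of (2.3), and for the others it follows from $\|H\|\le\ell\le2^{i/3}\nu/24$. Lemma 3.3 bounds the residual by $7\nu\cdot2^{128-137.5}<\nu/4$. This proves (3.9).

Let $\xi^+=\xi+s$. By (3.8) and (3.9),
$$\|g(\xi^+)+\nu\xi^+\|\le\nu/4+72\eta\le\nu/2.$$
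If $\|\xi^+\|\ge2$, Lemma 2.1 with $\tau=3/4$ and Lemma 3.4(ii) show that the returned point is an $r$-cut. Otherwise $\|g(\xi^+)\|\le5\nu/2$. If $\nu=1$, the returned point then has residual at most $5\epsilon/6$. If $\nu>1$, then (3.7) holds at the next entry to Step 4. $\square$

We can now state the main upper bound. Its implied constants are absolute.

**Theorem 3.2** Suppose (1.2) and Assumption 3.1 hold.

(i) Under (3.2), the fixed-radius variant with $r_0=\hat r$ finds an $\epsilon$-approximate solution within $1+\lfloor R^2/(\theta\hat r)^2\rfloor$ iterations and $O(\theta^\alpha\Lambda)$ function values.

(ii) Let $m\ge1$ be an integer. With $\theta=1+\lfloor R/(\hat r\sqrt m)\rfloor$ and $M_k=J(x_k)$, this variant uses at most $m$ Jacobians and
$$O\big(\Lambda+\Lambda^{1+\alpha/2}m^{-\alpha/2}\big)$$
function values.

(iii) Suppose a Jacobian costs $\chi\in[1,\Lambda^{1+\alpha/2}]$ function values. With $\theta=\lceil\chi^{1/(2+\alpha)}\rceil$ and $M_k=J(x_k)$, the adaptive NKP method requires neither $L$ nor $R$ as input. Its total cost is
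$$O\big(\chi^{\alpha/(2+\alpha)}\Lambda+\chi\,|\log(r_0/\hat r)|\big).$$

**Proof.** By Lemmas 2.2 and 3.1, each iteration uses at most $10^4\theta^{2+\alpha}$ function values.

(i) Lemmas 3.2 and 3.5 give the number of iterations. Since $\theta\hat r\le2R$, this number is at most $5R^2/(\theta\hat r)^2=O(\Lambda/\theta^2)$. The bound on function values follows.

(ii) Here $\theta\hat r\le R+\hat r\le2R$, so (i) applies. Moreover, $R^2/(\theta\hat r)^2<m$ and $\theta^\alpha=O(1+(\Lambda/m)^{\alpha/2})$.

(iii) Here $\theta\le2\sqrt\Lambda\le2R/\hat r$, so (3.2) holds. By Lemmas 3.2 and 3.5, there are $O(\Lambda/\theta^2+|\log(r_0/\hat r)|)$ iterations. Each costs $O(\chi)$. $\square$

## 4 Lower Complexity Bound

In this section $\alpha=1$, $x_0=0$ and $\Lambda=LR^2/\epsilon$. Auxiliary notation is independent of the preceding sections. A *value query* at $x$ returns $F(x)$, and a *Jacobian query* returns $(F(x),J(x))$. A deterministic method may choose its queries, their types and its output as arbitrary functions of the earlier answers.

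**Theorem 4.1** There is an absolute constant $c>0$ with the following property. Let $\Lambda\ge1200$, let $m\ge1$ be an integer, and put $T^*=\Lambda+\Lambda^{3/2}/\sqrt m$. In some dimension $n=O(T^*)$, consider any deterministic method that makes at most $cT^*$ queries, at most $m$ of which are Jacobian queries. Then there is a quasar-monotone quadratic mapping, with $L$-Lipschitz Jacobian and a zero in $B(0,R)$, on which the output has residual greater than $\epsilon$.

We use the resisting-oracle and zero-chain technique of [13, 6]. Chains arranged in blocks were used for lazy Hessians in convex optimization in [22]. Our construction has two particular features. The linear couplings within each group of coordinates are switched on by the preceding group, so one Jacobian exposes at most two groups. Also, every direction takes part in the quadratic couplings, so the linear part of $F$ reveals only the first vector of the chain.

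### 4.1. A Family of Quadratic Mappings

Fix integers $K,E\ge1$, and put $B=EK^2$ and $N=B(K+1)$. Take orthonormal vectors $v_0,\dots,v_N\in\mathbb R^{4N}$. Split $v_1,\dots,v_N$ into $B$ consecutive *blocks* $(v_{j,0},\dots,v_{j,K})$, and split the blocks into $E$ consecutive *groups* of $K^2$ blocks. The vector $v_0$ forms group $0$. Let $j(i)$ be the index of the block containing $v_i$, and set $j(N+1)=B$.

Take an orthogonal decomposition $\mathbb R^{4N}=S_1\oplus\dots\oplus S_B$ such that
$$v_i\in S_{j(i+1)}\qquad(0\le i\le N).\tag{4.1}$$
Let $P_j$ be the orthogonal projector onto $S_j$, and let $\Pi_j$ be the one onto the span of block $j$.

Put $a_j=v_{j,0}$. If block $j$ is in group $1$, put $c_j=v_0$. Otherwise put $c_j=K^{-1}\sum a_{j'}$, where $j'$ runs over the blocks of the preceding group. Each $c_j$ is a unit vector.

Set $\omega_0=\omega_K=1$ and $\omega_i=K^{-1/2}$ for $0<i<K$. Define
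$$D_jp=K^{-1/2}\sum_{i=1}^K\Big(\frac{\langle v_{j,i},p\rangle}{\omega_i}-\frac{\langle v_{j,i-1},p\rangle}{\omega_{i-1}}\Big)v_{j,i}.$$
Then $D_j=\Pi_jD_j\Pi_j$ and $\|D_j\|\le2$. For $x=(p,\lambda,\mu)\in(\mathbb R^{4N})^3$, define $F=(F_p,F_\lambda,F_\mu)$ by
$$\begin{aligned}
F_p&=(\langle v_0,p\rangle-K)v_0+\sum_j\langle P_jp,\lambda\rangle a_j+\sum_j\langle c_j,p\rangle D_j^\top\mu,\\
F_\lambda&=\lambda+p-\sum_j\langle a_j,p\rangle P_jp,\\
F_\mu&=\mu-\sum_j\langle c_j,p\rangle D_jp.
\end{aligned}\tag{4.2}$$

**Lemma 4.1** Every mapping (4.2) has the following properties.

(i) Its Jacobian is $5$-Lipschitz, and it has a zero of norm at most $2K\sqrt E$.

(ii) If $\langle v_N,p\rangle=0$, then $\|F(x)\|>1/60$.

(iii) It is quasar-monotone.

**Proof.** (i) The quadratic part of $F$ is $Q(x,x)$, where
$$Q(x,x')=\Big(\sum_j\langle P_jp,\lambda'\rangle a_j+\sum_j\langle c_j,p\rangle D_j^\top\mu',\ -\sum_j\langle a_j,p\rangle P_jp',\ -\sum_j\langle c_j,p\rangle D_jp'\Big).$$
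The terms within each sum are mutually orthogonal. Hence
$$\|Q(x,x')\|^2\le\|p\|^2\big[(\|\lambda'\|+2\|\mu'\|)^2+5\|p'\|^2\big]\le5\|x\|^2\|x'\|^2.$$
So $J$ is Lipschitz with constant $2\sqrt5<5$.

Let $p^*=Kv_0+\sum_{j,i}\omega_iv_{j,i}$. Then $\langle a_j,p^*\rangle=1$ and $D_jp^*=0$ for all $j$. Since $\sum_jP_j=I$, the point $x^*=(p^*,0,0)$ is a zero. Its squared norm is at most $K^2+3B\le4EK^2$.

(ii) Suppose $\delta:=\|F(x)\|\le1/60$. The $v_0$-component of $F_p$ gives $|\langle v_0,p\rangle-K|\le\delta$. We prove by induction on $j$ that
$$\|\Pi_j(p-p^*)\|\le30\delta\le1/2.\tag{4.3}$$

Assume (4.3) for all earlier blocks. By (4.1), $S_j$ contains the chain vector immediately preceding block $j$, so $\|P_jp\|\ge1/2$. The definition of $c_j$ gives $\langle c_j,p\rangle\ge K/2$. Put
$$e=\Pi_j(p-p^*),\qquad f=\big(\langle a_j,e\rangle P_jp,\ \langle c_j,p\rangle D_je\big),\qquad\zeta=(P_j\lambda,\Pi_j\mu).$$
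For $t_i=\langle v_{j,i},e\rangle/\omega_i$, the Cauchy–Schwarz inequality gives
$$|t_i|\le|t_0|+K\|D_je\|\le2\sqrt2\,\|f\|.$$
Since $\sum_i\omega_i^2\le3$, it follows that $\|e\|\le5\|f\|$.

By (4.2), $\langle F_p,e\rangle=\langle\zeta,f\rangle$ and $(P_jF_\lambda,\Pi_jF_\mu)=\zeta-f$. Therefore
$$\|f\|^2=\langle F_p,e\rangle-\langle\zeta-f,f\rangle\le\delta(\|e\|+\|f\|)\le6\delta\|f\|.$$
Thus $\|e\|\le30\delta$, which proves (4.3). The case $j=B$ gives $\langle v_N,p\rangle\ge1/2$, and (ii) follows.

(iii) On expanding (4.2), the coupling terms cancel and leave
$$\langle F(x),x-x^*\rangle=(\langle v_0,p\rangle-K)^2+\|\lambda\|^2+\|\mu\|^2\ge0.$$
Let $x'=(p',\lambda',\mu')$ be any zero. The argument in (ii), with $\delta=0$, shows that $p'-p^*$ is orthogonal to every $v_i$. Then (4.2) gives $\lambda'=\mu'=0$. Since $F_p(x)$ always lies in the span of the $v_i$, we have $\langle F(x),x-x'\rangle=\langle F(x),x-x^*\rangle\ge0$. $\square$

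### 4.2. Proof of the Lower Bound

**Proof of Theorem 4.1.** We divide the proof into four parts.

(i) *Parameters.* Put $\Lambda'=\Lambda/1200\ge1$.

If $4m\le\Lambda'$, take $E=4m$ and $K=\lfloor\sqrt{\Lambda'/(4m)}\rfloor$. Then
$$N\ge4mK^3\ge\frac{\Lambda'^{3/2}}{16\sqrt m}\ge\frac{\Lambda'}8.$$
If $4m>\Lambda'$, take $E=\lfloor\Lambda'\rfloor$ and $K=1$. Then $N\ge\Lambda'>\Lambda'^{3/2}/(2\sqrt m)$.

In both cases $EK^2\le\Lambda'$ and $N\le2K\Lambda'$, so $N=\Theta(T^*)$.

Let $s=\sqrt{300\epsilon/L}$. By Lemma 4.1, the mapping $60\epsilon F(\cdot/s)$ is quadratic and quasar-monotone, has an $L$-Lipschitz Jacobian, and has a zero of norm at most $2s\sqrt{\Lambda'}=R$. It therefore suffices to show the following. For any method making $T<N/4$ queries, at most $m$ of them Jacobian queries, some mapping (4.2) leads to an output with $\langle v_N,p\rangle=0$.

(ii) *The resisting oracle.* We maintain a counter $t$, vectors $v_0,\dots,v_t$, and mutually orthogonal subspaces $S_1,\dots,S_B$ with sum $S$. The subspaces only grow. Initially $t=0$, $S_1=\operatorname{span}\{v_0\}$, and the other subspaces are zero. A query $(p,\lambda,\mu)$ is processed in two steps.

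(a) Add to $S_{j(t+1)}$ the orthogonal complement of $S$ in $S+\operatorname{span}\{p,\lambda,\mu\}$.

(b) Advance the counter to $t'$. For a value query, $t'=t+1$. For a Jacobian query, $t'$ is the last index of the group following the one that contains $v_t$. For $i=t+1,\dots,t'$ in turn, choose a unit vector $v_i\perp S$ and add it to $S_{j(i+1)}$.

A Jacobian query advances the counter by at most $2K^2(K+1)$. Thus the counter is at most $T+N/2$ in the first case of (i), and at most $4T$ in the second. In either case it stays below $N$.

After the last query, apply (a) to the output. Then choose the remaining $v_i$ as in (b), and add $S^\perp$ to $S_B$. There is enough room, since $N+1+3(T+1)\le4N$. The resulting data satisfy (4.1), and the output satisfies $\langle v_N,p\rangle=0$. It remains to check that each answer is determined once (a) and (b) have been carried out, regardless of later choices.

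(iii) *Function values are determined.* Let $t$ be the counter before the query. The vectors $p,\lambda,\mu$ are orthogonal to all $v_i$ with $i>t$. So the numbers $\langle a_j,p\rangle$ and $\langle c_j,p\rangle$ are determined, and $D_jp$ and $D_j^\top\mu$ involve only $v_0,\dots,v_{t+1}$.

After (a), the vectors $P_jp$ and $P_j\lambda$ are determined, and they vanish for $j>j(t+1)$. For $j\le j(t+1)$, the vector $a_j$ is among $v_1,\dots,v_{t+1}$. Hence every term of (4.2) is determined.

(iv) *Jacobians are determined.* Differentiate (4.2). Besides the quantities in (iii), the result involves only the following objects.

- The vector $c_j$, for those $j$ with $D_jp\ne0$ or $D_j^\top\mu\ne0$. Such a block begins at an index at most $t$, so $c_j$ is known.
- The matrix $D_j$, for those $j$ with $\langle c_j,p\rangle\ne0$. Such a block lies at most one group beyond $v_t$, so $D_j$ is known after (b).
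- The projector $P_j$, for those $j$ with $\langle a_j,p\rangle\ne0$. Here $j\le j(t)$. Every addition after (b) goes to a subspace of index at least $j(t'+1)>j(t)$, so $P_j$ is final.

All answers are therefore those of the final mapping. Lemma 4.1(ii) completes the proof. $\square$

**Corollary 4.1** Let $\Lambda\ge1200$. Consider deterministic methods, in unrestricted dimension, for quasar-monotone mappings with an $L$-Lipschitz Jacobian and a zero in $B(x_0,R)$.

(i) With at most $m\ge1$ Jacobian queries, the optimal worst-case number of queries is $\Theta(\Lambda+\Lambda^{3/2}/\sqrt m)$.

(ii) If a value query costs $1$ and a Jacobian query costs $\chi\in[1,\Lambda^{3/2}]$, the optimal worst-case cost is $\Theta(\chi^{1/3}\Lambda)$.

Both statements remain true for the subclass of quadratic mappings.

**Proof.** Statement (i) combines Theorems 3.2(ii) and 4.1. For the upper bound in (ii), take $m=\lceil\Lambda\chi^{-2/3}\rceil$.

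For the lower bound, a method of worst-case cost $C$ makes at most $C$ queries, of which at most $\max\{1,\lfloor C/\chi\rfloor\}$ are Jacobian queries. If $C\ge\chi$, Theorem 4.1 gives $C\ge c\Lambda^{3/2}\sqrt{\chi/C}$, so $C\ge c^{2/3}\chi^{1/3}\Lambda$. If $C<\chi$, it gives $C\ge c\Lambda^{3/2}\ge c\chi^{1/3}\Lambda$. $\square$

## 5 Conclusions

For quasar-monotone equations with a Lipschitz Jacobian, we have determined the dimension-free deterministic trade-off between Jacobian and function evaluations up to absolute constants. The NKP method attains it, and bounds on higher derivatives cannot improve it. The faster rates require a Hölder or Lipschitz Jacobian, which [20] does not assume. Under local Lipschitz continuity of $F$ alone, our bound is $O(\epsilon^{-2})$. The constants are large and have not been optimized, and we make no claim about numerical performance. Lower bounds for randomized methods and for $\alpha<1$ are not proved here.
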